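# Limits of Estimating Malware Detection Metrics Without Ground Truth When the Detectors Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*— Malware detection metrics can be estimated without ground truth when the error probabilities of the detectors never change. Du, Sun, Chen, Cho, and Xu observed that these probabilities do change, and suggested dividing the files by time-stamp. We determine how far this remedy can be taken. In our model, $m$ files arrive in known periods of $b$ files and are scanned by $n\ge3$ conditionally independent detectors. The error probabilities change arbitrarily between periods, subject to a fixed bound below $1/2$. The prevalence of malware is bounded away from 0 and 1. If the prevalence is the same in all periods, it has a uniformly consistent estimator exactly when $b\ge4$ (for $n\ge4$) or $b\ge6$ (for $n=3$). For all fixed $n$ and $b$ that meet this threshold, its minimax error has order $m^{-1/4}$, not $m^{-1/2}$. In the same setting, the four detector metrics have minimax error $m^{-1/2}+e^{-\Theta(nb)}$. If the prevalence may also change, all five metrics have minimax error $m^{-1/2}+e^{-\Theta(n+b)}$. The upper and lower bounds match up to constant factors and constants in the exponents.**

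## I. Introduction

A defender often has the verdicts of several malware detectors on many files, but the true label of none. Du *et al.* [1] study five metrics in this situation. One is the prevalence of malware. The other four describe a detector: its false positive probability, its false negative probability, and its two predictive values. They score the detectors against a majority vote and then adjust the scores for bias.

Their analysis takes the error probabilities of a detector to be the same for all files of a class. Under this assumption, moment and spectral methods already give consistent estimators with error of order $m^{-1/2}$ from $m$ files [2]–[4]. However, the VirusTotal data in [1] indicate that the error probabilities move over time. Section V-C of [1] therefore proposes to divide the files by time-stamp and to make the assumption only within each period.

This proposal has a cost that has not been quantified. The more often the detectors are updated, the shorter the periods must be. Each period brings $2n$ new unknowns, so collecting more periods need not help. Methods that track drifting accuracies [5], [6] do not settle the matter, because their guarantees require a long window with little drift. We ask how short the periods can be, and what accuracy remains possible for any estimator.

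### A. Key Contribution

We consider conditionally independent detectors whose error probabilities stay below a constant less than $1/2$, and prevalences bounded away from 0 and 1. We obtain the minimax error of all five metrics for all $n\ge3$, all period lengths $b$, and any number of periods, up to constant factors and constants in the exponents.

1) **An exact threshold.** With a steady prevalence and at least four detectors, four files per period suffice to estimate the prevalence consistently, and the estimator has a closed form. Three files per period do not suffice for any fixed number of detectors. With three detectors the threshold is six files.
2) **A fourth-root barrier.** For every fixed $n$ and $b$ that meet this threshold, however large, the best worst-case error has order $m^{-1/4}$.
3) **A product law and a sum law.** The error in the detector metrics that persists as $m\to\infty$ is $e^{-\Theta(nb)}$ when the prevalence is steady. It is $e^{-\Theta(n+b)}$ when the prevalence may change.

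To our knowledge, these are the first matching bounds for these metrics under unrestricted drift between periods. As a by-product, we find the order, in the same sense, of the least possible bias for prevalence when nothing drifts.

Section II states the problem and the main theorems. Section III constructs the estimators. Section IV discusses implications and limitations, Section V reviews related work, and Section VI concludes. The proofs are in the Appendices.

*Notations:*

- $n$, $T$, $b$, $m=bT$: the numbers of detectors, periods, files per period, and files
- $a_i$, $X_{ij}$: the true label of file $i$ and the verdict of detector $j$ on it (1 means malicious)
- $\pi_t$: the prevalence in period $t$, with $s_t=\pi_t(1-\pi_t)$ and $h_t=1-2\pi_t$
- $u_{jt}$, $v_{jt}$: the true positive and false positive probabilities of detector $j$ in period $t$
- $\kappa,\eta\in(0,1/2)$: fixed bounds on the prevalence and on the error probabilities
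- $c$, $C$: positive constants that depend only on $\kappa$ and $\eta$ and may change from line to line

## II. Problem Statement and a Minimax Characterization

### A. Problem Statement

The defender sees all the verdicts and knows the period of each file.

*Assumption 1 (Independence):* Different files are independent. A file in period $t$ is malicious with probability $\pi_t$. Given its label, its verdicts are independent, with
$$\Pr(X_{ij}=1\mid a_i=1)=u_{jt},\qquad \Pr(X_{ij}=1\mid a_i=0)=v_{jt}.$$

*Assumption 2 (Bounded Errors):* The parameters are arbitrary nonrandom numbers with $\pi_t\in[\kappa,1-\kappa]$, $u_{jt}\in[1-\eta,1]$, and $v_{jt}\in[0,\eta]$. We call such values *legal*.

These assumptions define the *free* model F. The *steady* model S also requires all $\pi_t$ to be equal, as when every scanned file is drawn at random from one population.

*Definition 1 (Metrics):* The five metrics of [1] are evaluated for a file chosen uniformly among the $m$ files. Put $r_{jt}=\pi_tu_{jt}$ and $\mu_{jt}=r_{jt}+(1-\pi_t)v_{jt}$. Let $\pi,\mu_j,r_j$ be the averages of $\pi_t,\mu_{jt},r_{jt}$ over $t$. The *prevalence* is $\pi$, and we write $h=1-2\pi$. The four *detector metrics* are
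$$p_{+j}=\frac{\mu_j-r_j}{1-\pi},\quad p_{-j}=1-\frac{r_j}{\pi},\quad q_{+j}=\frac{r_j}{\mu_j},\quad q_{-j}=\frac{1-\pi-\mu_j+r_j}{1-\mu_j}.\tag{1}$$

The triple $(\pi,\mu_j,r_j)$ lies in the box $[\kappa/2,1-\kappa/2]^2\times[0,1]$. On this box each metric is $C$-Lipschitz.

For a metric $\psi$, let $R_{\rm S}(\psi)$ and $R_{\rm F}(\psi)$ denote the minimax risk $\inf_{\hat\psi}\sup \mathbb E|\hat\psi-\psi|$ over the respective model. We write $R\asymp m^{-1/2}+e^{-\Theta(x)}y$ to mean
$$c\,(m^{-1/2}+e^{-Cx}y)\le R\le C\,(m^{-1/2}+e^{-cx}y).$$
The constants do not depend on $n$, $b$, or $T$.

### B. A Minimax Characterization

Throughout, $n\ge3$, $b\ge1$, and $T\ge1$. Call $(n,b)$ *sufficient* if either $n\ge4$ and $b\ge4$, or $n=3$ and $b\ge6$.

**Theorem 1.** *If $(n,b)$ is sufficient, then*
$$R_{\rm S}(\pi)\asymp m^{-1/2}+e^{-\Theta(nb)}\,m^{-1/4}.$$
*Otherwise,*
$$R_{\rm S}(\pi)\asymp m^{-1/2}+e^{-\Theta(n)}.$$

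**Theorem 2.** *For each of the four detector metrics $\psi$,*
$$R_{\rm S}(\psi)\asymp m^{-1/2}+e^{-\Theta(nb)}.$$

**Theorem 3.** *For each of the five metrics $\psi$,*
$$R_{\rm F}(\psi)\asymp m^{-1/2}+e^{-\Theta(n+b)}.$$

*Remark 1:* The number four has a short explanation. Formally, a period with prevalence $\pi$ imitates prevalence $1-\pi$ if $u$ and $v$ are swapped. It imitates prevalence 0 or 1 if they are made equal. These parameter values are illegal, but legal drift can reproduce a small admixture of them exactly. The law of a period is a polynomial of degree at most $b$ in the prevalence. For $b\le3$, its values at $0,1,\pi,1-\pi$ determine it, so drift can imitate every nearby prevalence too.

*Remark 2:* The rate $m^{-1/4}$ arises near $\pi=1/2$. There the data determine $h^2$ to within $m^{-1/2}$. Their first-order information about $h$, however, is multiplied by an unknown function of the drift.

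## III. Estimators for Drifting Detectors

### A. Methodology

- Step 1: Compare files within a period to obtain statistics whose means factor into a prevalence part and a detector part.
- Step 2: Cancel the detector part exactly. This gives an estimator of $h^2$.
- Step 3: Cancel it approximately by a power series. This gives estimators of $h$ and $r_j$.
- Step 4: Combine the two estimators of prevalence.

### B. Designing Difference Statistics

Let $k_0$ be the largest odd integer with $3k_0\le n$, so that $k_0\ge n/8$. Form three disjoint groups of $k_0$ detectors, and let $Y_{i1},Y_{i2},Y_{i3}$ be their majority votes on file $i$. When estimating the metrics of detector $j$, number the groups so that the second does not contain $j$.

Given $a_i$, the three votes are independent. By Condorcet's jury theorem and Hoeffding's inequality, each errs with probability at most
$$\varepsilon:=\Pr\{\mathrm{Bin}(k_0,\eta)>k_0/2\}\le\min\{\eta,\ e^{-n(1-2\eta)^2/16}\}.\tag{2}$$

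The *contrast* of a verdict or vote $V$ is $\Pr(V=1\mid a=1)-\Pr(V=1\mid a=0)$. Let $\Delta_t\in[(1-2\varepsilon)^3,1]$ be the product of the contrasts of the three votes in period $t$. Put
$$w_t=s_t\Delta_t\in[w_*,1/4],\qquad w_*=\kappa(1-\kappa)(1-2\eta)^3.$$

Number some distinct files of one period $1,2,\dots$, and write $X_j^{(ii')}=X_{ij}-X_{i'j}$, and likewise for $Y$. Define
$$\begin{aligned}
N&=Y_1^{(12)}Y_2^{(12)}Y_3^{(13)},\\
K&=\tfrac14X_j^{(12)}Y_2^{(12)}Y_1^{(34)}Y_3^{(34)}-\tfrac12NX_{4j},\\
D&=Y_1^{(12)}Y_2^{(12)}\,Y_1^{(34)}Y_3^{(34)}\,Y_2^{(56)}Y_3^{(56)},\\
H&=NN'+\tfrac12D,
\end{aligned}$$
where $N'$ is $N$ computed on files $4,5,6$. For $n\ge4$, define
$$A=X_1^{(12)}X_2^{(12)}X_3^{(34)}X_4^{(34)},\qquad B=X_1^{(12)}X_2^{(12)}X_3^{(12)}X_4^{(12)}.$$
For $n=3$, define $A=D$ and $B=4H$. Thus $A$ and $B$ can be computed whenever $(n,b)$ is sufficient.

**Lemma 1.** *In period $t$,*
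$$\mathbb EN=w_th_t,\quad \mathbb EK=w_t(r_{jt}-\mu_{jt}/2),\quad \mathbb EH=w_t^2,\quad \mathbb EA=2s_t\,\mathbb EB,\quad \mathbb EB\ge c.$$

### C. Designing a Closed-Form Estimator of Prevalence

For each of $A$, $B$, and $N$, divide every period into as many disjoint sets of the required number of files as possible. Let $\bar A,\bar B,\bar N$ be the averages over these sets and over all periods. Let $g$ be $1-2\bar A/\bar B$ truncated to $[0,1]$, with $g=0$ if $\bar B\le0$. With the convention $\operatorname{sign}(0)=1$, set
$$h^\sharp=\operatorname{sign}(\bar N)\sqrt g,\qquad \pi^\sharp=(1-h^\sharp)/2.\tag{3}$$
This estimator does not use $\kappa$ or $\eta$.

**Theorem 4.** *In model S with $(n,b)$ sufficient,*
$$\mathbb E|\pi^\sharp-\pi|\le C\min\{m^{-1/4},\ m^{-1/2}/|h|\}.$$
*Conversely, suppose $m^{-1/4}\le x\le c\,b^{-1/2}$. Then every estimator of $\pi$ has risk at least $ce^{-Cnb}m^{-1/2}/x$ at some parameter of model S with $x/2\le h\le x$.*

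For fixed $n$ and $b$, the estimator (3) is therefore minimax up to a factor independent of $m$. Its deterioration as $\pi$ approaches $1/2$ is unavoidable.

### D. Designing Adjusted Estimators

Let $\hat\mu_j$ be the average of $X_{ij}$ over all files. The *voting estimators* of $\pi$ and $r_j$ are the averages of $Y_{i1}$ and of $Y_{i1}X_{ij}$. Their biases are at most $\varepsilon$, and their standard deviations are at most $m^{-1/2}$.

To do better, we estimate $1/w_t$ in each period. Suppose $b\ge12$, and take three disjoint parts of $\ell=\lfloor b/3\rfloor$ files from each period.

*1) A scale from the first parts:* In model F, set $\sigma=1$. In model S, let $\bar Y$ be the average of $Y_{i1}$ over the first parts of all periods, and set $\sigma=\bar Y(1-\bar Y)+\varepsilon$.

*2) A weight from each second part:* Fix an integer $L=L(\kappa,\eta)$ such that
$$(1-w_*^2)^2+\frac{9}{4L(0.9w_*)^4}\le\vartheta^2,\qquad \vartheta:=1-w_*^2/2.\tag{4}$$
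Take $M=\lfloor \ell/(6L)\rfloor$ disjoint blocks of $6L$ files from the second part. In each block, average $H$ over $L$ disjoint sets of six files to get $\bar H$, and form $\xi=1-\bar H/\sigma^2$.

Let $U_0=1$. For $1\le k\le M$, let $U_k$ be the average of $\lfloor M/k\rfloor$ products, each over $k$ of the $\xi$'s, with no block used twice. Define
$$Z_t=\frac1\sigma\sum_{k=0}^M\binom{2k}{k}4^{-k}U_k.$$

*3) Statistics from each third part:* Let $N_t$ and $K_t$ be the averages of $N$ and $K$ over $\lfloor\ell/4\rfloor$ disjoint sets of four files. Set
$$\hat h=\frac1T\sum_tN_tZ_t,\qquad \hat r_j=\frac{\hat\mu_j}2+\frac1T\sum_tK_tZ_t,\tag{5}$$
truncated to $[-1,1]$ and $[0,1]$ respectively.

In model S with $3\le b<12$, instead compute $\bar Y$ and $\sigma$ from all files, and let $\hat h$ be $\bar N/\sigma$ truncated to $[-1,1]$.

**Theorem 5.** *There is a constant $c_1=c_1(\kappa,\eta)>0$ such that the following hold with $\rho=e^{-c_1nb}$.*

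1) *In model F with $b\ge12$, $\ \mathbb E|\hat h-h|+\mathbb E|\hat r_j-r_j|\le C(m^{-1/2}+e^{-cb})$.*
2) *In model S with $b\ge12$, $\ \mathbb E|\hat r_j-r_j|\le C(m^{-1/2}+\rho)$.*
3) *In model S with $b\ge3$, $\ |\hat h-h|\le C\rho|h|+\mathcal E$, where $\mathcal E\ge0$ is a random variable with mean at most $Cm^{-1/2}$.*

### E. Combining the Estimators

The estimator $\hat h$ is accurate when $|h|$ is small, and $h^\sharp$ is accurate when $|h|$ is large. For Theorem 1 we use $(1-h^*)/2$, where
$$h^*=\begin{cases}h^\sharp,& g\ge\tau^2,\\ \hat h,& g<\tau^2,\end{cases}\qquad \tau=\rho^{-1/2}m^{-1/4}.\tag{6}$$
For a detector metric, we project the estimate of $(\pi,\mu_j,r_j)$ onto the box of Section II-A and apply (1).

## IV. Discussion

### A. Real-World Implications

*Insight 1:* In model S, all five metrics can be estimated at rate $m^{-1/2}$ when $nb\ge C\log m$. None can when $nb\le c\log m$. In model F, the same statements hold with $n+b$ in place of $nb$.

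Random sampling of the files therefore has a quantifiable value. With it, order $\sqrt{\log m}$ detectors and order $\sqrt{\log m}$ files per period suffice. If the prevalence may change, one of these two numbers must be of order $\log m$.

*Insight 2:* In model S with fixed sufficient $(n,b)$, the prevalence can be learned to any accuracy, but the detector metrics cannot. The construction for Theorem 2 works at every legal prevalence, so even knowing the prevalence does not remove this obstacle.

### B. Further Comparison With [1]

The adjustment in [1] can leave an asymptotic bias even without drift. Take $n=3$, $\pi=1/2$, and all error probabilities equal to $0.2$. The naïve estimator of $p_{+j}$ converges to $0.16$. With its Monte Carlo probabilities computed exactly, the adjusted estimator converges to $(0.16-0.16^2)/0.68\approx0.1976$.

It is natural to ask how much bias any adjustment could remove. For prevalence, our methods give the following answer.

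**Theorem 6.** *Let $T=1$, so that nothing drifts. The least worst-case absolute bias of a real-valued estimator of $\pi$ lies between $ce^{-C(n+m)}$ and $Ce^{-c(n+m)}$.*

Section V-C of [1] reports that its estimators are insensitive to perturbed error probabilities. This does not conflict with our lower bounds. As described there, a symmetric perturbation is drawn separately for each file and detector. Such independent perturbations leave the law of the verdicts unchanged. In our constructions, the perturbations are shared within a period.

### C. Limitations

First, the constants in the upper and lower exponents do not match. The block size in (4) is large, so (5) establishes what is attainable and is not tuned for practice. We report no experiments.

Second, we keep conditional independence and assume known periods of equal length. The bound $\eta<1/2$ excludes the "poor" detectors found in [1]. Allowing them preserves our lower bounds, but our upper bounds are proved only under Assumption 2.

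Third, the obstacles matter mainly for small panels and frequent updates. The four-detector panel in Experiment 1 of [1] is small, but the monthly periods used there are very long.

## V. Related Work

**No drift.** The model within a period is that of Dawid and Skene [2]. Kantchelian *et al.* [7] applied it to malware labels. Recovering its parameters from second and third moments is well established [3], [4]. Our identities for $N$, $K$, and $H$ are unbiased versions of those moment formulas. Hui and Walter [8] treat the reverse of model S, in which prevalence varies and error probabilities do not.

**Varying errors.** Fu *et al.* [5] and Mazzetto *et al.* [6] are the closest work on drift. They estimate current accuracies, with error bounds that add a sampling term to a drift term. Those bounds need not tend to zero when $b$ is fixed. Lee and Valiant [9] estimate the fraction of positive coins when each coin has its own unknown bias. This resembles $b=1$ with identical detectors, but they choose the number of flips adaptively. Chen *et al.* [10] study partial identification when independence is dropped.

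**Incidental parameters.** Model S is an incidental parameter problem in the sense of Neyman and Scott [11]. The identity $\mathbb E(A-2s_tB)=0$ is a moment condition of the kind sought by functional differencing [12], [13]. Bounds and approximations for average effects that improve with panel length, in some models exponentially, appear in [14]–[16]. Chamberlain [17] shows that a common parameter can be identified without being estimable at the parametric rate. Our contributions are the exact threshold, the exact fourth-root rate, and the joint dependence on $n$ and $b$ for latent class models. The fourth-root rate of Chen [18] has a different cause, namely mixture components that merge. Our two classes remain separated.

**Techniques.** Kong [19] multiplies determinants over disjoint sets of tasks to factor out unknown noise, using four tasks in the binary case. Our difference statistics use the same principle. Unbiased estimation of polynomial approximations and lower bounds from moment-matching priors are standard tools; see Cai and Low [20].

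## VI. Conclusion

For independent detectors with errors bounded below $1/2$, we determined how finely the files can be divided by time-stamp. With at least four detectors, a steady prevalence remains estimable down to four files per period, at a fourth-root worst-case rate. Estimating all five metrics at the usual rate then requires logarithmically many verdicts per period. Finding the sharp constants in the exponents and handling unknown update times remain open.

## Appendix A: Proofs of the Upper Bounds

*Lemma 1:* We drop the index $t$. Condition on the labels. A difference $V^{(ii')}$ has conditional mean equal to the contrast of $V$ times $a_i-a_{i'}$. Factors that use different files or disjoint sets of detectors are conditionally independent. Moreover,
$$\mathbb E(a_1-a_2)^2=\mathbb E(a_1-a_2)^4=2s,\qquad \mathbb E[(a_1-a_2)^2(a_1-a_3)]=sh.$$
Hence $\mathbb EN=sh\Delta$ and $\mathbb ED=8s^3\Delta^2$. Since $h^2+4s=1$, we get $\mathbb EH=s^2\Delta^2$.

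Write $\delta_j=u_j-v_j$. Then $r_j=\pi\mu_j+s\delta_j$, so
$$\mathbb EK=s^2\delta_j\Delta-sh\Delta\mu_j/2=w(r_j-\mu_j/2).$$
For $n\ge4$, we have $\mathbb EA=4s^2\delta_1\delta_2\delta_3\delta_4$ and $\mathbb EB=2s\delta_1\delta_2\delta_3\delta_4$. For $n=3$, we have $\mathbb EA=8s^3\Delta^2$ and $\mathbb EB=4s^2\Delta^2$. All contrasts are at least $1-2\eta$, so $\mathbb EB\ge c$. ∎

*Theorem 4, upper bound:* Each of $\bar A,\bar B,\bar N$ averages at least $m/12$ independent bounded terms, so its variance is at most $C/m$. Let $s$ be the common value of $s_t$. By Lemma 1, $\mathbb E(\bar A-2s\bar B)=0$ and $\mathbb E\bar B\ge c$.

The event $\bar B<\mathbb E\bar B/2$ has probability at most $C/m$. Outside it, $|g-h^2|\le C|\bar A-2s\bar B|$, because $h^2=1-4s$. Therefore
$$\mathbb E|g-h^2|\le Cm^{-1/2}.\tag{7}$$
Next, $\mathbb E\bar N=h\bar w$, where $\bar w\ge w_*$ is the average of the $w_t$. Markov's inequality gives
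$$|h|\Pr\{\operatorname{sign}\bar N\ne\operatorname{sign}h\}\le \mathbb E|\bar N-\mathbb E\bar N|/w_*\le Cm^{-1/2}.\tag{8}$$
Finally,
$$|h^\sharp-h|\le\big|\sqrt g-|h|\big|+2|h|\,\mathbf 1\{\operatorname{sign}\bar N\ne\operatorname{sign}h\}.\tag{9}$$
The first term is at most both $|g-h^2|^{1/2}$ and $|g-h^2|/|h|$. Now apply (7) and (8). ∎

*Theorem 5:* First let $b\ge12$. Condition on the first parts of all periods, and suppose that
$$0.9w_t\le\sigma\le1\quad\text{for all }t.\tag{10}$$
Put $z_t=1-w_t^2/\sigma^2$. Then $-1/4\le z_t\le1-w_*^2$, and so $|z_t|\le1-w_*^2$.

The variables $\xi$ of period $t$ are independent with mean $z_t$. Since $|H|\le3/2$, condition (4) gives $\mathbb E\xi^2\le\vartheta^2$. Thus $\mathbb EU_k=z_t^k$ and $\operatorname{Var}U_k\le2k\vartheta^{2k}/M$ for $1\le k\le M$. Note that $M+1\ge b/(24L)$. Summing standard deviations over $k$ yields $\operatorname{Var}Z_t\le C/b$. This also holds when $M=0$, because $Z_t$ is then constant.

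The series $\sum_k\binom{2k}{k}4^{-k}z_t^k$ has coefficients at most 1 and sum $(1-z_t)^{-1/2}=\sigma/w_t$. Hence
$$\beta_t:=w_t\,\mathbb EZ_t-1\quad\text{satisfies}\quad|\beta_t|\le C|z_t|^{M+1}.\tag{11}$$

The variables $N_t$ and $K_t$ are bounded, are independent of $Z_t$, and have variance at most $C/b$. So $N_tZ_t$ and $K_tZ_t$ have variance at most $C/b$. Their means are $h_t(1+\beta_t)$ and $(r_{jt}-\mu_{jt}/2)(1+\beta_t)$. The periods are conditionally independent, so both averages over $t$ in (5) have conditional variance at most $C/m$. Also, $\mathbb E|\hat\mu_j-\mu_j|\le m^{-1/2}$ unconditionally.

In model F, (10) holds with $\sigma=1$, and (11) gives $|\beta_t|\le Ce^{-cb}$. Truncation cannot increase the errors. This proves part 1.

In model S, let $\zeta=|\bar Y-\mathbb E\bar Y|$, so that $\mathbb E\zeta^2\le C/m$. Since $|\mathbb E\bar Y-\pi|\le\varepsilon$,
$$s-\zeta\le\sigma\le s+2\varepsilon+\zeta,\qquad \sigma\le 3/4.$$
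Thus (10) holds on the event $\zeta\le\kappa(1-\kappa)/10$. The complement has probability at most $C/m$, and the truncated estimators have bounded error there.

On this event, $|\sigma-w_t|\le4(\varepsilon+\zeta)$, because $s-w_t\le6\varepsilon s$. Hence $|z_t|\le C(\varepsilon+\zeta)$. There are two cases.

- If $\zeta\le\varepsilon$, then $|z_t|\le\min\{1-w_*^2,C\varepsilon\}\le e^{-cn}$ by (2). So $|z_t|^{M+1}\le e^{-cnb}$.
- If $\zeta>\varepsilon$, then $|z_t|^{M+1}\le|z_t|\le C\zeta$.

In both cases $|\beta_t|\le C(\rho+\zeta)$, provided $c_1$ is small enough. Since $h_t=h$, this proves parts 2 and 3 for $b\ge12$.

For $3\le b<12$, the bounds on $\sigma$ remain valid. On the same event,
$$|\hat h-h|\le\frac{|\bar N-\mathbb E\bar N|+|h|\,|\bar w-\sigma|}{\sigma}\le C\big(|\bar N-\mathbb E\bar N|+\varepsilon|h|+\zeta\big).$$
For these $b$ we have $\varepsilon\le\rho$ when $c_1$ is small enough. ∎

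*Theorems 1–3, upper bounds:* Let $(n,b)$ be sufficient, and consider (6). If $g\ge\tau^2$, the first term in (9) is at most $|g-h^2|/\tau$. If $g<\tau^2$, then $|h|\le\tau+|g-h^2|^{1/2}$. By (7)–(9) and part 3 of Theorem 5,
$$\mathbb E|h^*-h|\le C\big(m^{-1/2}/\tau+\rho\tau+\rho m^{-1/4}+m^{-1/2}\big)\le C\big(\sqrt\rho\,m^{-1/4}+m^{-1/2}\big).$$
If $(n,b)$ is not sufficient, use the voting estimator and (2). This proves the upper bounds of Theorem 1.

For Theorem 2, use Theorem 5 if $b\ge12$ and the voting estimators otherwise. For Theorem 3, use Theorem 5 if $b\ge\max\{n,12\}$ and the voting estimators otherwise. In each case, the Lipschitz property of (1) transfers the bound to the metrics. ∎

## Appendix B: Proofs of the Lower Bounds

We use Le Cam's bound [21] in the following form. Suppose that a metric is constant under each of two priors on the parameters, and that its two values differ by $\gamma$. If the two resulting data laws have Kullback–Leibler divergence at most $1/2$, then every estimator has worst-case risk at least $\gamma/4$.

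**Lemma 2.** *For each of the five metrics, $R_{\rm F}(\psi)\ge R_{\rm S}(\psi)\ge cm^{-1/2}$.*

*Proof:* Hold the parameters constant in time, and reveal the true labels. For prevalence, compare $\pi=1/2$ with $\pi=1/2+cm^{-1/2}$. For the other metrics, fix $\pi=1/2$ and move both error probabilities of detector $j$ from $\eta/2$ to $\eta/2+cm^{-1/2}$. In each case the metric moves by $cm^{-1/2}$, and the divergence is at most $1/2$ for small $c$. ∎

From now on, all detectors share the same pair $(u,v)$ within a period. Let $P_u$ be the law of $n$ independent Bernoulli$(u)$ variables. The law of the verdicts of one period is
$$W(\pi,u,v)=\big(\pi P_u+(1-\pi)P_v\big)^{\otimes b}.$$
We regard $W$ as a vector of polynomials, defined also for illegal arguments. Its entries sum to 1. They have degree at most $b$ in $\pi$ and total degree at most $nb$ in $(u,v)$. They satisfy
$$W(1-\pi,u,v)=W(\pi,v,u),\quad W(1,u,v)=W(\pi,u,u),\quad W(0,u,v)=W(\pi,v,v).\tag{12}$$

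**Lemma 3.** *Let $d\ge1$, and let $x_0,\dots,x_d$ be equally spaced nodes of an interval $J\subseteq[0,1]$, including its endpoints. Let $\varphi_0,\dots,\varphi_d$ be the Lagrange basis polynomials, and put $\Lambda=(4e/|J|)^d$. Then $|\varphi_i(z)|\le\Lambda$ for all complex $|z|\le1$, and $|\varphi_i'(0)|\le\Lambda$.*

*Proof:* The numerator of $\varphi_i(z)$ has modulus at most $2^d$. Its denominator has modulus
$$(|J|/d)^d\,i!\,(d-i)!\ge(|J|/d)^d\,d!/2^d\ge(|J|/(2e))^d.$$
Cauchy's estimate gives the bound on the derivative. ∎

**Lemma 4.** *Let $\nu\ne0$ be a finitely supported signed measure on legal triples $(\pi,u,v)$, with $\int W\,d\nu=0$ and total variation $\|\nu\|$. Let $G^\pm$ be its normalized positive and negative parts. Let $\theta^\pm$ be the means of $(\pi,\mu,r)$ under $G^\pm$, where $r=\pi u$ and $\mu=r+(1-\pi)v$. Then*
$$\theta^+-\theta^-=\frac{2}{\|\nu\|}\int(\pi,\mu,r)\,d\nu,\qquad R_{\rm F}(\psi)\ge c\,b^{-1/2}\,|\psi(\theta^+)-\psi(\theta^-)|.$$
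*If all the triples have the same $\pi$, the bound also holds for $R_{\rm S}(\psi)$.*

*Proof:* Summing the entries of $\int W\,d\nu$ shows that $\nu$ has total mass zero. Hence $G^+-G^-=2\nu/\|\nu\|$, which gives the identity.

Draw the parameters of the periods independently from $G^+$, or independently from $G^-$. The two data laws coincide. Under either prior, the Lipschitz property gives $\mathbb E|\psi-\psi(\theta^\pm)|\le CT^{-1/2}$. By the triangle inequality, the relevant minimax risk $R$ satisfies
$$|\psi(\theta^+)-\psi(\theta^-)|\le2R+CT^{-1/2}.$$
By Lemma 2, $T^{-1/2}=\sqrt b\,m^{-1/2}\le C\sqrt b\,R$. ∎

In Theorems 1–3, the term $m^{-1/2}$ comes from Lemma 2. It remains to obtain the other terms.

*Theorem 1, the case $b\le3$:* Let $\lambda_1,\dots,\lambda_4$ be the cubic Lagrange polynomials for the nodes $\kappa,\,1-\kappa,\,1,\,0$. Interpolation in $\pi$ and (12) give
$$W(\pi,u,v)=\lambda_1(\pi)W(\kappa,u,v)+\lambda_2(\pi)W(\kappa,v,u)+\lambda_3(\pi)W(\kappa,u,u)+\lambda_4(\pi)W(\kappa,v,v).\tag{13}$$
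Apply Lemma 3 with $d=nb$ to $[1-\eta,1]$ and to $[0,\eta]$. Let $G$ be uniform on the resulting grid of $(d+1)^2$ legal pairs. For any $(u',v')\in[0,1]^2$, interpolation in both variables writes $W(\kappa,u',v')$ as a combination of its values on the grid. The coefficients sum to 1 and have modulus at most $\Lambda^2$.

Use this on the last three terms of (13), and average over $G$. We obtain
$$\int W(\pi,u,v)\,dG=\int W(\kappa,u,v)\,dG',\tag{14}$$
where $G'$ is a signed measure of mass 1 on the grid. Each of its weights is at least
$$\frac{\lambda_1(\pi)}{(d+1)^2}-\Lambda^2\sum_{i=2}^4|\lambda_i(\pi)|.$$
For $\pi=\kappa+\gamma$, both the last sum and $|1-\lambda_1(\pi)|$ are at most $C\gamma$. So $G'$ is a probability measure when $\gamma=c((d+1)\Lambda)^{-2}$, and this $\gamma$ is at least $e^{-Cn}$.

Draw $(u,v)$ independently across periods, from $G$ at prevalence $\kappa+\gamma$ or from $G'$ at prevalence $\kappa$. By (14) the data laws are identical. Le Cam's bound gives $R_{\rm S}(\pi)\ge\gamma/4$ for every $m$. ∎

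*Theorem 1, the case $n=3$ and $b\in\{4,5\}$:* Put $y_k=\pi u^k+(1-\pi)v^k$. The entries of $W$ are fixed polynomials of degree at most 5 in $(y_1,y_2,y_3)$. We claim that, for $\pi=\kappa$, no nonzero polynomial $\Phi(y_1,y_2,y_3)$ of degree at most 5 vanishes at all legal $(u,v)$.

Let $s=\kappa(1-\kappa)$, $h=1-2\kappa\ne0$, and $\delta=u-v$. The polynomials
$$k_2=y_2-y_1^2,\qquad k_3=y_3-3y_1y_2+2y_1^3$$
take the values $s\delta^2$ and $sh\delta^3$. Hence $Q=sk_3^2-h^2k_2^3$ vanishes at all $(u,v)$. The variables $(y_1,k_2,k_3)$ are polynomial coordinates, so division by $Q$ gives
$$\Phi=Q\Phi_2+\Phi_0(y_1,k_2)+k_3\Phi_1(y_1,k_2).$$
The legal values of $(y_1,\delta)$ have nonempty interior. If $\Phi$ vanishes on them, then
$$\Phi_0(y_1,s\delta^2)+sh\delta^3\Phi_1(y_1,s\delta^2)=0$$
identically. Separating the even and odd powers of $\delta$ gives $\Phi_0=\Phi_1=0$, so $Q$ divides $\Phi$. But $Q$ contains $y_1^6$ with coefficient $4s+h^2=1$. Thus $\Phi=0$, which proves the claim.

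Let $F(\pi,u,v)\in\mathbb R^{56}$ list the monomials of degree at most 5 in $(y_1,y_2,y_3)$. By the claim, there are 56 legal pairs for which the vectors $F(\kappa,u_i,v_i)$ form a basis. Let $G$ be uniform on these pairs.

The coordinates of $\int F(\pi,u,v)\,dG$ in this basis are continuous in $\pi$, and all equal $1/56$ at $\pi=\kappa$. They sum to 1, because one monomial is constant. For some $\pi=\kappa+c$ they therefore define a probability measure $G'$, and (14) holds. Le Cam's bound gives $R_{\rm S}(\pi)\ge c$. ∎

*Theorem 1, the sufficient case, and the converse in Theorem 4:* Define
$$V(h,x)=W\Big(\frac{1-h}2,\frac{1+x}2,\frac{1-x}2\Big).$$
The detector parameters are legal for $x\in J=[1-2\eta,1]$. The degree in $x$ is at most $d=nb$, and (12) gives $V(h,-x)=V(-h,x)$.

Let $G$ be uniform on the nodes of Lemma 3. Define a signed measure of mass 1 on the same nodes by $G^\flat(x_i)=\int\varphi_i(-x)\,dG(x)$. Then $\int f\,dG^\flat=\int f(-x)\,dG$ for every polynomial $f$ of degree at most $d$. If
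$$0<\omega\le\omega_0:=\frac1{4(d+1)\Lambda},$$
then $G'=(1-\omega)G+\omega G^\flat$ is a probability measure.

Let $c_0=\min\{1/3,1-2\kappa\}$ and $0<h\le c_0b^{-1/2}$. Compare two priors, each of which draws $x$ independently across periods.

- The first has $1-2\pi=h$ and $x\sim G'$.
- The second has $1-2\pi=h_0:=(1-2\omega)h$ and $x\sim G$.

The prevalences differ by $\omega h$, and $h_0\in[h/2,h]$. Under the first prior, the law of a period is
$$(1-\omega)\int V(h,x)\,dG+\omega\int V(-h,x)\,dG.$$

Both period laws thus arise by passing $b$ labels through one channel, which draws $x\sim G$ and generates the verdicts. For the second law, the labels are independent with parameter $h_0$. For the first, they are independent given a random parameter $\tilde h$, which equals $h$ with probability $1-\omega$ and $-h$ otherwise. Note that $\mathbb E\tilde h=h_0$.

Let $\tilde h'$ be an independent copy of $\tilde h$. The chi-square divergence between the two label laws is
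$$\chi^2=\mathbb E\Big(1+\frac{(\tilde h-h_0)(\tilde h'-h_0)}{1-h_0^2}\Big)^b-1=\sum_{k=2}^b\binom bk\frac{[\mathbb E(\tilde h-h_0)^k]^2}{(1-h_0^2)^k}.$$
We have $|\tilde h-h_0|\le2h$ and $\operatorname{Var}\tilde h\le4\omega h^2$. Hence $|\mathbb E(\tilde h-h_0)^k|\le\omega(2h)^k$ for $k\ge2$. Also, $1-h_0^2\ge8/9$ and $4.5bh^2\le1/2$. It follows that
$$\chi^2\le\omega^2\sum_{k\ge2}\frac{(4.5bh^2)^k}{k!}\le21\,\omega^2b^2h^4.$$

By data processing and independence across periods, the Kullback–Leibler divergence between the full data laws is at most $T\chi^2\le21\,mb\,\omega^2h^4$. Choose $\omega=\min\{\omega_0,(9h^2\sqrt{mb})^{-1}\}$. The divergence is then below $1/2$, so every estimator has worst-case risk at least
$$\frac14\min\Big\{\omega_0h,\ \frac1{9h\sqrt{mb}}\Big\},\qquad\text{where }\omega_0\ge e^{-Cnb}.\tag{15}$$
For $h\ge m^{-1/4}$, this proves the converse in Theorem 4. For Theorem 1, take $h=c_0(mb)^{-1/4}$, which is allowed because $m\ge b$. Then (15) is at least $ce^{-Cnb}m^{-1/4}$. ∎

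*Theorem 2:* Fix any legal $\pi$. Put $\mu=\pi(1-\eta/2)+(1-\pi)\eta/2$, and consider the path
$$u(x)=\mu+(1-\pi)x,\qquad v(x)=\mu-\pi x.$$
It passes through $(1-\eta/2,\eta/2)$ at $x=1-\eta$, so it is legal on $J=[1-3\eta/2,\,1-\eta/2]$.

At $x=0$, the derivatives of $\pi P_{u(x)}$ and $(1-\pi)P_{v(x)}$ cancel. Hence $W(\pi,u(x),v(x))$ has zero derivative at 0. With $d=nb$, let $\nu$ put weight $\varphi_i'(0)$ on the triple $(\pi,u(x_i),v(x_i))$. Integration against $\nu$ computes the derivative at 0 of any polynomial in $x$ of degree at most $d$. Therefore
$$\int W\,d\nu=0,\qquad\int(\pi,\mu,r)\,d\nu=(0,0,\pi(1-\pi)),\qquad\|\nu\|\le(d+1)\Lambda\le e^{Cnb}.$$
For fixed $\pi$ and $\mu$, each metric in (1) is affine in $r$, with slope of modulus at least 1. Lemma 4 gives $R_{\rm S}(\psi)\ge ce^{-Cnb}$. ∎

*Theorem 3:* Set $v=0$. By Lemma 3, there are two finitely supported signed measures with the following properties.

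- The measure $\nu_1$ on $[\kappa,1-\kappa]$ has $\|\nu_1\|\le e^{Cb}$, and $\int f\,d\nu_1=f'(0)$ whenever $\deg f\le b$.
- The measure $\nu_2$ on $[1-\eta,1]$ has $\|\nu_2\|\le e^{Cn}$, and $\int f\,d\nu_2=f(0)$ whenever $\deg f\le n$.

Let $\nu=\nu_1\otimes\nu_2$ be their product on pairs $(\pi,u)$. Integrating first over $\pi$ gives
$$\int W(\pi,u,0)\,d\nu_1(\pi)=\sum_{i=1}^bP_0^{\otimes(i-1)}\otimes(P_u-P_0)\otimes P_0^{\otimes(b-i)}.$$
This has degree at most $n$ in $u$ and vanishes at $u=0$. Since $\mu=r=\pi u$, we obtain
$$\int W\,d\nu=0,\qquad\int(\pi,\mu,r)\,d\nu=(1,0,0),\qquad\|\nu\|\le e^{C(n+b)}.$$

Thus $\theta^+$ and $\theta^-$ differ only in $\pi$, and by $2/\|\nu\|$. Each of $\pi$, $p_{-j}$, and $q_{-j}$ has derivative of modulus at least $\kappa/2$ in this coordinate. Lemma 4 gives the bound $ce^{-C(n+b)}$ for these three metrics. Exchanging 0 and 1 in all labels and verdicts preserves model F, and it exchanges $(p_{-j},q_{-j})$ with $(p_{+j},q_{+j})$. This gives the remaining two. ∎

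*Theorem 6:* Use the preceding $\nu$ with $b=m$. Any estimator with finite bias has the same mean under $G^+$ and $G^-$, while the means of $\pi$ differ by $2/\|\nu\|$. At some legal parameter, its absolute bias is therefore at least $1/\|\nu\|\ge e^{-C(n+m)}$.

For the upper bound, suppose first that $m\ge\max\{n,12\}$. Use $(1-\hat h)/2$ from (5), with $\sigma=1$ and without truncation. By (11), its bias is at most $Ce^{-cm}$. Otherwise use the voting estimator, whose bias is at most $e^{-cn}$. In both cases the bias is at most $Ce^{-c(n+m)}$. ∎
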